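# A Short Convergence Proof for the Alternating Proximal Linearized Algorithm in Structured Sparse Deep Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem on the Alternating Proximal Linearized (APL) algorithm for structured sparse deep nonnegative matrix factorization asserts that its iterates converge, and spells this out as $\|z^{k+p}-z^k\|_F\to0$ for every $p$. Earlier proofs of such statements use the Kurdyka–Łojasiewicz (KL) property, coercivity, and momentum bounded away from one. The last two fail for APL. We prove the stated limit for bounded iterates from one identity and one averaging inequality, with no KL argument and for arbitrary momentum in $[0,1]$. A hypothesis is unavoidable, since the unconditional statement is false. We also prove the stronger property of convergence to a single critical point when the momentum is capped below one, or when one cluster point is block regular. This stronger property is not settled here for uncapped runs without a block regular cluster point.**

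***Index Terms*—Deep nonnegative matrix factorization, extrapolation, restart, global convergence, Landau inequality**

## I. Introduction

Deep nonnegative matrix factorization represents a data matrix as a product of several nonnegative factors. Yang [1] added row sparsity and a graph penalty, obtaining the $\ell_{2,1}$-SSGDNMF model, and solved it by the APL algorithm. The main result, [1, Theorem 4], presents two assertions about the iterates $z^k$ as equivalent:

- **(P)** $\lim_{k\to\infty}\|z^{k+p}-z^k\|_F=0$ for every $p\in\mathbb N$.
- **(C)** The sequence $\{z^k\}$ converges.

However, (C) is stronger than (P), so we treat them separately. Moreover, the earlier analyses of this family of algorithms [2], [3] need a coercive objective and a momentum cap $\beta_{\max}<1$. The objective of [1] is not coercive, and the momentum of APL tends to one.

Our proof of (P) rests on a direct observation. The restart test forces each step to be almost a damped copy of the previous one. A long step late in the run must therefore be preceded by many long steps in the same direction, and a bounded set has no room for them.

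### A. Contributions

(1) We give an elementary proof of (P), and of the criticality of all cluster points, for the actual momentum of APL (Theorem 2). With the positive regularization weights used in [1], the only hypothesis is boundedness of the iterates.

(2) We prove (C), with finite length, in two cases (Theorem 3). One is the capped case treated in earlier work. The other allows the actual momentum and requires one block regular cluster point. We do not prove (C) from boundedness alone.

(3) We show that both (P) and (C) can fail if no hypothesis is made.

Sections II–IV contain the notation, earlier work and the algorithm. Section V gives the proofs, Section VI the counterexamples, and Section VII the conclusion.

## II. Notations

Matrices and tuples of matrices carry the Frobenius inner product and norm $\|\cdot\|$. The norm $\|A\|_{2,1}$ is the sum of the Euclidean norms of the rows of $A$, so $\|A\|_{2,1}\ge\|A\|$. Table I lists the other symbols.

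Table I: Notation

| Symbol | Meaning |
|---|---|
| $z^k=(A_1^k,\dots,A_N^k)$ | iterate |
| $c^k=(Y_1^k,\dots,Y_N^k)$ | extrapolated point |
| $d^k=z^k-z^{k-1}$ | step, with blocks $d_i^k$ |
| $e^k=z^{k+1}-c^k$ | residual, with blocks $e_i^k$ |
| $L$ | graph Laplacian, symmetric positive semidefinite |
| $s_+$ | entrywise positive part of $s$ |
| $\mathbb I_{A\ge0}$ | $0$ if $A\ge0$, and $+\infty$ otherwise |
| $K$ | a constant independent of $k$, which may change from line to line |

## III. Preliminaries

The standard convergence argument for alternating proximal methods is that of PALM [4]. Xu and Yin [5] treat extrapolation with weights restricted by ratios of consecutive Lipschitz constants.

The closest results to [1, Theorem 4] are [2, Theorem 4.3.1] and its extension in [3]. They establish descent, bound a subgradient, and analyze the cluster set. They then use the KL property to obtain $\sum_k\|e^k\|<\infty$, and divide by $1-\beta_{\max}$ to pass from residuals to steps. Our proof of (P) keeps only the first of these five stages. The proof in [1] is deferred to a supplement that we have not seen, so our comparison is with [2], [3].

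We use no result of [1]–[3]. Besides elementary convex analysis we need one published fact, and only for Theorem 3.

**Łojasiewicz inequality** [6, Theorem 3.1]. *Let $f$ be semialgebraic, with closed domain, and continuous on its domain. Let $0\in\partial f(z^*)$, where $\partial$ is the limiting subdifferential. There are $\theta\in[\frac12,1)$ and $K$ such that*

$$|f(z)-f(z^*)|^\theta\le K\|g\|\quad\text{for all $z$ near $z^*$ and all } g\in\partial f(z).\tag{1}$$

The exponent can always be increased, so requiring $\theta\ge\frac12$ loses nothing.

## IV. The $\ell_{2,1}$-SSGDNMF Model and the APL Algorithm

For $\alpha,\lambda_i\ge0$, the objective is $J(z)=H(z)+\sum_{i=1}^NF_i(A_i)$, where

$$H(z)=\tfrac12\|X-A_1\cdots A_N\|^2+\tfrac\alpha2\operatorname{Tr}(A_NLA_N^T),\qquad F_i(A)=\lambda_i\|A\|_{2,1}+\mathbb I_{A\ge0}.$$

The function $J$ is nonnegative, semialgebraic, and continuous on its closed domain. Each $F_i$ is convex, and $\partial J=\nabla H+\partial F_1\times\dots\times\partial F_N$ has a closed graph.

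Put $B_i=A_1\cdots A_{i-1}$ and $C_i=A_{i+1}\cdots A_N$, with empty products equal to the identity. Put $\alpha_N=\alpha$ and $\alpha_i=0$ for $i<N$. As a function of $A_i$, $H$ is quadratic, and its Hessian satisfies $0\preceq Q_i\preceq L_iI$, where

$$Q_i\Delta=B_i^TB_i\Delta C_iC_i^T+\alpha_i\Delta L,\qquad L_i=\|B_i^TB_i\|\,\|C_iC_i^T\|+\alpha_i\|L\|.$$

**Remark 1.** We have corrected two formulas of [1]. The transposes in the trace are placed so that the dimensions agree. The term $\alpha\|L\|$ is included in $L_N$, because [1, Eq. (9)] requires a Lipschitz constant of the whole block gradient.

**Algorithm 1 (APL).** Fix $\gamma>1$, $\rho_t>0$ and $z^0=z^1\ge0$. For $k=1,2,\dots$:

1. Take $\beta_k\in[0,1]$ and set $c^k=z^k+\beta_kd^k$.
2. For $i=1,\dots,N$, let $h_i^k(A)=H(A_1^{k+1},\dots,A_{i-1}^{k+1},A,A_{i+1}^k,\dots,A_N^k)$, with corresponding $Q_i^k$ and $L_i^k$. Set
$$A_i^{k+1}=\operatorname{prox}_{\sigma F_i}\big(Y_i^k-\sigma\nabla h_i^k(Y_i^k)\big),\qquad \sigma=1/(\gamma L_i^k).$$
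3. If $J(z^{k+1})>J(z^k)-\rho_t\|e^k\|^2$, *restart*: set $\beta_k=0$ and $c^k=z^k$, and redo step 2.

In [1], step 1 uses $\beta_k=(t_k-1)/t_{k+1}$, where $t_1=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. These weights tend to one, because $t_k$ is never reset.

We study an infinite run, with the stopping test removed. All symbols refer to the sweep that is kept, so

$$d^{k+1}=\beta_kd^k+e^k,\qquad 0\le\beta_k\le1.\tag{2}$$

**Assumption 1.** (a) There is $r>0$ with $\|z^k\|\le r$ for all $k$. (b) If $\lambda_i=0$, then $\inf_kL_i^k>0$.

Part (a) is necessary for (C). Part (b) is the usual step-size condition [4], imposed only on blocks without a sparsity penalty. It holds automatically in the main setting of [1], where $\lambda_1,\dots,\lambda_{N-1}>0$ and $L_N^k\ge\alpha\|L\|>0$.

## V. Convergence Analysis

### A. Monotonic convergence

The optimality condition in step 2 is

$$S_i^k:=-\nabla h_i^k(Y_i^k)-\gamma L_i^ke_i^k\in\partial F_i(A_i^{k+1}).\tag{3}$$

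Define $M_i^k=\gamma L_i^kI-Q_i^k\succeq(\gamma-1)L_i^kI$ and

$$D_i^k=F_i(A_i^k)-F_i(A_i^{k+1})+\langle S_i^k,d_i^{k+1}\rangle,\qquad G_i^k=D_i^k+\tfrac12\langle d_i^{k+1},Q_i^kd_i^{k+1}\rangle.$$

Convexity gives $G_i^k\ge D_i^k\ge0$. Since $h_i^k$ is quadratic, (3) gives $\nabla h_i^k(A_i^{k+1})=-S_i^k-M_i^ke_i^k$. Expanding $h_i^k$ at $A_i^{k+1}$ yields the exact decrease of $J$ in block $i$:

$$(h_i^k+F_i)(A_i^k)-(h_i^k+F_i)(A_i^{k+1})=\langle M_i^ke_i^k,d_i^{k+1}\rangle+G_i^k.\tag{4}$$

**Theorem 1.** *The values $J(z^k)$ are nonincreasing and have a limit $J^*$. Under Assumption 1, there is $\rho>0$ such that*

$$J(z^k)-J(z^{k+1})\ge\rho\|e^k\|^2,\tag{5}$$

*and hence $e^k\to0$.*

*Proof.* A sweep that passes the test satisfies (5) with $\rho_t$. In a restarted sweep $e^k=d^{k+1}$, so (4) is at least

$$(\gamma-1)L_i^k\|e_i^k\|^2+D_i^k\ge0.$$

Thus $J$ is nonincreasing, both along the sequence and within each restarted sweep. The first term gives the required decrease whenever $L_i^k$ is above a fixed positive threshold. By Assumption 1(b), it remains to treat a restarted sweep with $\lambda_i>0$ and $L_i^k$ small.

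The function $h_i^k$ is nonnegative with $L_i^k$-Lipschitz gradient, so $\|\nabla h_i^k\|^2\le2L_i^kh_i^k$. For $L_i^k$ below a fixed threshold, (3) therefore gives

$$\|S_i^k\|\le\sqrt{2L_i^kJ(z^1)}+2\gamma rL_i^k\le\lambda_i/2.$$

The subgradient inequality at the point $0$ gives $\lambda_i\|A_i^{k+1}\|\le\langle S_i^k,A_i^{k+1}\rangle$, so $A_i^{k+1}=0$. Hence $D_i^k\ge\frac{\lambda_i}2\|A_i^k\|\ge\frac{\lambda_i}{2r}\|e_i^k\|^2$. Summing over the blocks proves (5). ∎

### B. Global convergence in the sense of (P)

The next lemma replaces the KL argument. It is a discrete version of Landau's classical bound on a first derivative in terms of the function and its second derivative [7].

**Lemma 1.** *If (2) holds and $\|z^k\|\le r$ for all $k$, then for $1\le n\le k$,*

$$\|d^k\|\le\frac{2r}{n}+\sum_{k-n<j<k}\|e^j\|.$$

*Proof.* Call the sum $\eta$. We may assume $\|d^k\|>\eta$. Put $u=d^k/\|d^k\|$. For $k-n<j\le k$, iterating (2) gives $\|d^k-\pi_jd^j\|\le\eta$, where $\pi_j=\beta_j\cdots\beta_{k-1}\in[0,1]$. Thus $\pi_j\langle u,d^j\rangle\ge\|d^k\|-\eta>0$, and so $\langle u,d^j\rangle\ge\|d^k\|-\eta$. Adding these $n$ inequalities gives

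$$n(\|d^k\|-\eta)\le\langle u,z^k-z^{k-n}\rangle\le2r.\qquad∎$$

**Theorem 2.** *Under Assumption 1:*

*(i) $\lim_{k\to\infty}\|z^{k+p}-z^k\|=0$ for every $p\in\mathbb N$.*

*(ii) The cluster points of $\{z^k\}$ form a nonempty compact set of critical points of $J$, on which $J=J^*$.*

*Proof.* (i) Since $e^k\to0$, Lemma 1 gives $\limsup_k\|d^k\|\le2r/n$ for every $n$. Hence $d^k\to0$, and $z^{k+p}-z^k=d^{k+1}+\dots+d^{k+p}\to0$.

(ii) By (3), $g^k:=\nabla H(z^{k+1})+(S_1^k,\dots,S_N^k)$ belongs to $\partial J(z^{k+1})$. The gradient in (3) is evaluated at a point within $\|e^k\|+\|d^{k+1}\|$ of $z^{k+1}$. On bounded sets $\nabla H$ is Lipschitz and $L_i$ is bounded. Using (2), we get

$$\|g^k\|\le K(\|d^k\|+\|d^{k+1}\|)\to0.\tag{6}$$

The claim follows from boundedness, the closed graph of $\partial J$, and the continuity of $J$ on its domain. ∎

This completes the proof of the limit stated in [1, Theorem 4], and also of [1, Theorem 3], under Assumption 1.

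### C. Global convergence in the sense of (C)

To prove (C) we need a source of damping. A momentum cap provides one. Without a cap, we obtain it from the term $G_i^k$ in (4).

Let $z^*$ be critical, and put $S_i^*=-\nabla_{A_i}H(z^*)$. Define a subspace $V_i$ of block $i$ as follows.

- If $\lambda_i=0$, its elements vanish at every entry where $S_i^*<0$.
- If $\lambda_i>0$, each row of an element is constrained by the corresponding row $s^*$ of $S_i^*$. It must be a multiple of $s^*_+$ if $\|s^*_+\|=\lambda_i$, and zero otherwise.

We call $z^*$ **block regular** if $Q_i(z^*)$ is positive definite on $V_i$ for every $i$. This is a nonnegative analogue of the restricted injectivity conditions for the group Lasso [8], [9]. It concerns one block at a time and does not require $z^*$ to be isolated or locally minimal. For example, it holds when $N=2$, $A_1^*$ has full column rank and $A_2^*$ has full row rank.

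**Theorem 3.** *Let Assumption 1 hold, and suppose that either*

*(a) $\limsup_k\beta_k<1$, or*

*(b) some cluster point is block regular.*

*Then $\sum_k\|d^k\|<\infty$, and $z^k$ converges to a critical point of $J$.*

Only case (b) uses the following lemma.

**Lemma 2.** *Under Assumption 1, let $z^*$ be a block regular cluster point. There is $\kappa>0$ such that $G_i^k\ge\kappa\|d_i^{k+1}\|^2$ for all $i$ and all large $k$ with $z^k$ near $z^*$.*

*Proof.* Otherwise there are $i$ and a subsequence along which $z^k\to z^*$, $d:=d_i^{k+1}\ne0$, $G_i^k=o(\|d\|^2)$ and $d/\|d\|\to\Delta$. By Theorem 2 and (6), $Q_i^k\to Q_i(z^*)$, and both $S_i^{k-1}$ and $S_i^k$ tend to $S_i^*$. Hence $\langle\Delta,Q_i(z^*)\Delta\rangle=0$. Since $\|\Delta\|=1$, it suffices to show that $\Delta\in V_i$.

If $\lambda_i=0$, then $S\in\partial F_i(A)$ forces $A$ to vanish wherever $S<0$. So $A_i^k$ and $A_i^{k+1}$ eventually vanish wherever $S_i^*<0$, and so does $\Delta$.

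If $\lambda_i>0$, let $a,a',s$ be corresponding rows of $A_i^k,A_i^{k+1},S_i^k$. Put $u=s_+/\lambda_i$, which tends to $u^*=s_+^*/\lambda_i$. By (3), $s$ is a subgradient of $\lambda_i\|\cdot\|$ at $a'$ plus a nonpositive vector that vanishes on the support of $a'$. Therefore

$$\|u\|\le1,\qquad a'=\|a'\|u,\qquad\langle s,a'\rangle=\lambda_i\|a'\|.$$

If $\|u^*\|<1$, then eventually $a'=0$. The same argument with $S_i^{k-1}$ gives $a=0$, so this row of $\Delta$ is zero.

Now let $\|u^*\|=1$. Every row contributes nonnegatively to $D_i^k$, and this row contributes $\lambda_i\|a\|-\langle s,a\rangle\ge\lambda_i(\|a\|-\langle u,a\rangle)$. Thus

$$\big\|a-\|a\|u\big\|^2\le2\|a\|(\|a\|-\langle u,a\rangle)\le2rD_i^k/\lambda_i=o(\|d\|^2).$$

It follows that $a'-a=(\|a'\|-\|a\|)u+o(\|d\|)$, so this row of $\Delta$ is a multiple of $u^*$. ∎

*Proof of Theorem 3.* We add a kinetic term to $J$, as in [10], and apply the classical Łojasiewicz telescoping argument, as in [11].

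Fix a cluster point $z^*$, block regular in case (b). All estimates below are for large $k$ with $\|z^k-z^*\|<\varepsilon$, where $\varepsilon>0$ is small. We first find a quadratic form $q\ge0$ and $\nu>0$ such that $E_k=J(z^k)-J^*+q(d^k)$ satisfies

$$E_k-E_{k+1}\ge\nu(\|d^k\|^2+\|d^{k+1}\|^2).\tag{7}$$

In case (a), eventually $\beta_k\le\bar\beta<1$. By (2) and convexity, $\|d^{k+1}\|^2\le\bar\beta\|d^k\|^2+\|e^k\|^2/(1-\bar\beta)$. Then (5) gives (7) with

$$q(d)=\tfrac\rho2(1-\bar\beta^2)\|d\|^2,\qquad\nu=\tfrac\rho2(1-\bar\beta)^2.$$

In case (b), let $M^k$ and $M^*$ be the block diagonal operators with blocks $M_i^k$ and $\gamma L_i(z^*)I-Q_i(z^*)$. Sum (4) over $i$. By (2), the Cauchy–Schwarz inequality for $M^k\succeq0$, and Lemma 2,

$$J(z^k)-J(z^{k+1})\ge\tfrac12\langle d^{k+1},M^kd^{k+1}\rangle-\tfrac12\langle d^k,M^kd^k\rangle+\kappa\|d^{k+1}\|^2.$$

By continuity and $d^k\to0$, we may assume that $M^k-M^*$ has operator norm at most $\kappa/2$. This gives (7) with

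$$q(d)=\tfrac12\langle d,(M^*+\kappa I)d\rangle,\qquad\nu=\kappa/4.$$

In both cases $0\le E_k\to0$. Put $\tau_k=\sqrt{E_k-E_{k+1}}$, so that $\tau_k\le1$ for large $k$. Apply (1) at $z^{k+1}$ and use (6), (7) and $2\theta\ge1$:

$$E_k^\theta\le\tau_k^{2\theta}+(J(z^{k+1})-J^*)^\theta+q(d^{k+1})^\theta\le K\tau_k.$$

If $E_k>0$, this gives $\tau_k\le KE_k^{-\theta}(E_k-E_{k+1})$. By (7) and the concavity of $t^{1-\theta}$, there is a constant $K_0$ with

$$\|d^{k+1}\|\le K_0\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big).\tag{8}$$

If $E_k=0$, both sides of (8) vanish by (7).

Choose a large $k_0$ with $\|z^{k_0}-z^*\|+K_0E_{k_0}^{1-\theta}<\varepsilon$. By induction, summing (8) shows that all later iterates stay within $\varepsilon$ of $z^*$ and that $\sum_{k\ge k_0}\|d^{k+1}\|\le K_0E_{k_0}^{1-\theta}$. The sequence therefore converges to its cluster point $z^*$, which is critical by Theorem 2. ∎

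## VI. Counterexamples

Both examples use $N=2$, $\lambda_1=\frac14$ and, as prescribed in [1], $\lambda_2=0$. They rely on the transfer of scale between factors, a known degeneracy of regularized factorizations (see [12] and its references).

### A. Example 1: The unconditional statement is false

Take scalar factors $a,b$, with $X=1$, $\alpha=0$ and $z^1=(1,1)$. The corrections in Remark 1 have no effect here, and

$$J(a,b)=\tfrac12(1-ab)^2+\tfrac a4\qquad(a,b\ge0).$$

Monotonicity gives $J(z^k)\le\frac14$, so $0<a_k\le1$ and $b_k>\frac14$. The same bounds hold within restarted sweeps. A trial sweep that reaches $a=0$ has $J=\frac12$ whatever $b$ is, and counts as rejected.

With $c^k=(y_k,w_k)$, the two optimality conditions are

$$\gamma b_k^2(a_{k+1}-y_k)+b_k(y_kb_k-1)+\tfrac14=0,\qquad\frac1{a_{k+1}}=w_k+\gamma(b_{k+1}-w_k).$$

Suppose that $d^k\to0$. The second equation gives $1/a_{k+j}=b_k+o(1)$ for $j=-1,0,1$. Since $b_k>\frac14$, each of $a_{k-1},a_k,a_{k+1}$, and hence $y_k$, equals $1/b_k+o(b_k^{-2})$. The first equation becomes $o(1)+\frac14=0$, which is impossible. Thus (P) fails for $p=1$, and (C) fails too.

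### B. Example 2: Positive weights do not imply boundedness

Take $X=(1,1)$, $A_1=a\in\mathbb R$, $A_2=b\in\mathbb R^{1\times2}$, $\alpha=1$, and the Laplacian of one edge of weight one. Start from $a=1$, $b=(1,1)$, where $J=\frac14$. Assumption 1(b) holds.

A critical point with $J\le\frac14$ would have $a>0$. Its block $b$ would solve a convex subproblem, so $b=X/a$ and $H=0$. But then $\partial J/\partial a=\frac14\ne0$. No such critical point exists, so by Theorem 2(ii) the iterates are unbounded.

## VII. Conclusion

Under Assumption 1, the limit stated in [1, Theorem 4] follows from identity (4) and Lemma 1, without the KL property or a momentum cap. With no hypothesis the theorem is false. One application of the Łojasiewicz inequality upgrades the limit to convergence to a single critical point if the momentum is capped or one cluster point is block regular. Whether every uncapped run satisfying Assumption 1 converges to a single point is left open.

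## References

[1] W. Yang, "Structured sparse deep nonnegative matrix factorization with $\ell_{2,1}$-norm and graph regularization for clustering."

[2] W. Yang and W. Min, "An accelerated block proximal framework with adaptive momentum for nonconvex and nonsmooth optimization," arXiv:2308.12126, 2023.

[3] W. Yang, "An inertial block proximal linearized method with adaptive momentum for nonconvex and nonsmooth optimization," arXiv:2608.05502, 2026.

[4] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, vol. 146, pp. 459–494, 2014.

[5] Y. Xu and W. Yin, "A globally convergent algorithm for nonconvex optimization based on block coordinate update," arXiv:1410.1386, 2014.

[6] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, no. 4, pp. 1205–1223, 2007.

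[7] E. Landau, "Einige Ungleichungen für zweimal differentiierbare Funktionen," *Proc. London Math. Soc.* (2), vol. 13, pp. 43–49, 1913.

[8] S. Vaiter, C. Deledalle, G. Peyré, J. Fadili, and C. Dossal, "The degrees of freedom of the group Lasso for a general design," arXiv:1212.6478.

[9] T. T. A. Nghia, "Geometric characterizations of Lipschitz stability for convex optimization problems," arXiv:2402.05215, 2024.

[10] P. Ochs, Y. Chen, T. Brox, and T. Pock, "iPiano: Inertial proximal algorithm for nonconvex optimization," *SIAM J. Imaging Sci.*, vol. 7, no. 2, pp. 1388–1419, 2014.

[11] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

[12] W. Yang, "Controlled block proximal linearized method for nonconvex and nonsmooth optimization," arXiv:2610.34390, 2026.
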